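\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}

\title{Transitive Systems of No-collision Transportation Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The binary-space-partitioning (BSP) maps of Nurbekyan, Iannantuono, and Oberman move any set of $n$ particles to any other without collisions. They are also \textit{transitive}: a detour through a third set does not change the final assignment. We ask which other rules have these two properties. We show that every Borel rule of this kind separates the particles by hyperplanes with fixed normals, except inside blocks. In the plane, a block has at most two particles. In higher dimensions, it has at most five or is sorted along a line up to exchanges of neighbors. We then determine all the tables of normals that occur. They are built recursively from two kinds of steps: those of linearized optimal transportation, and planar steps given by arbitrary allowable sequences of permutations. Almost none of the latter come from a reference configuration. To construct them, we prove that every planar density has a convex partition with prescribed masses and prescribed separating directions, provided that no three of these directions form a cycle.
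\end{abstract}

\section{Introduction}

Fix $d\geq 2$, and call an $n$-point subset of $\R^d$ a \textit{formation}. Given formations $X,Y$, the maps that push the uniform measure on $X$ to the one on $Y$ are the bijections $T:X\to Y$. Such a map has the \textit{no-collision} property if $(1-\lambda)\mathrm{Id}+\lambda T$ is injective for all $\lambda\in(0,1)$. Optimal maps for the quadratic cost have this property, which is why they are used in swarm control \cite{turpin}.

Nurbekyan, Iannantuono, and Oberman \cite{nio} construct no-collision maps without optimization. They split the source and the target recursively by hyperplanes with the same normals and match the resulting cells; see also \cite{negrini}. Their maps $T_{X,Y}$ have a feature that optimal maps lack \cite[Proposition 2]{nio}:
\begin{equation}\label{eq:trans}
T_{Y,Z}\circ T_{X,Y}=T_{X,Z}\quad\mbox{for all } X,Y,Z.
\end{equation}
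For a swarm, \eqref{eq:trans} means that each agent has one place in each formation, regardless of the formations visited before.

A second way to obtain \eqref{eq:trans} is to match every formation optimally to a reference $\{a_1,\dots,a_n\}$, as in linearized optimal transportation \cite{wang} and generalized geodesics \cite{ags}. The numbered points then satisfy $(a_j-a_i)\cdot(x_j-x_i)\geq0$, which excludes collisions up to ties. The two constructions can be nested. This leads to the recursively regular subdivisions of \cite{jaume} and the hierarchical Laguerre tessellations of \cite{bourne}.

Here, we ask whether there is anything else: \textit{which families of no-collision maps satisfy \eqref{eq:trans}?} To our knowledge, this question has not been considered. Our answer has three parts.

First, by \cite[Theorem 1]{nio}, two particles moved by one no-collision map admit a separating direction. This direction depends on the map. In Theorem \ref{thm:main}, we show that transitivity forces a single direction $v_{ij}$ to serve the particles $i,j$ in almost all formations, except inside blocks of a very restricted form. We assume only measurability. If barycenters of three formations are also free of collisions, there are no exceptions: Proposition \ref{prp:bary}.

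Second, we show in Theorem \ref{thm:exist} that a table of directions $(v_{ij})$ occurs if and only if $0\in\operatorname{conv}\{v_{ij},v_{jk},v_{ki}\}$ for all triples. In the plane, these tables encode arbitrary allowable sequences in the sense of Goodman and Pollack \cite{gp80}. They have at least $e^{cn^2\log n}$ combinatorial types, whereas the constructions above give only $e^{O(n\log n)}$: Proposition \ref{prp:count}.

Third, we show in Theorem \ref{thm:prime} that this extra freedom is two-dimensional. An indecomposable table either lies in a plane or comes from a reference configuration.

The closest earlier work is that of Jaume and Rote \cite[Section 4.2]{jaume}. They prescribe a vector for each edge of a graph and ask whether every point set can be numbered so that all edges point into the corresponding half-spaces. They prove that this is so if the graph can be drawn with exactly these edge directions, and they observe that cycles are an obstruction. Theorem \ref{thm:exist} settles the case of complete graphs: cycles are the only obstruction. Its version for measures extends the existence of power diagrams with prescribed masses \cite{aha}. When only horizontal and vertical directions occur, it is close to Felsner's theorem on floorplans with prescribed masses \cite{felsner}. For a general table there is no reference to which a cost could be minimized. Instead, we insert the cells one at a time along the trajectories of a piecewise constant direction field.

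The condition on triples appears as \textit{three-dependence} in Sinha's description \cite{sinha} of the limits of direction tables of point configurations, where it is accompanied by a condition on quadruples. Theorem \ref{thm:prime} describes what happens without the latter. It can be viewed as a linear-algebraic version of Gallai's theorem on edge colorings with no three-colored triangle \cite{gallai}, from which we borrow the decomposition into modules.

Two matters are left open. We do not list the blocks of three to five particles for $d\geq3$, nor do we claim that five is optimal. Also, our planar construction uses a fixed-point theorem and does not give a fast algorithm.

In Section \ref{sec:systems}, we state the main theorems and construct the maps. Section \ref{sec:further} treats barycenters, the count of types, and absolutely continuous measures. Section \ref{sec:examples} contains two examples. The two structural proofs are in the Appendix.

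\section{Transitive systems and direction tables}\label{sec:systems}

\begin{definition}
A \textit{transitive system} is a family of no-collision bijections $T_{X,Y}:X\to Y$, one for each pair of formations, that satisfies \eqref{eq:trans}.
\end{definition}

We number one formation by the \textit{labels} $1,\dots,n$ and transport this numbering to all others. Then $X=\{x_1(X),\dots,x_n(X)\}$, and $T_{X,Y}(x_i(X))=x_i(Y)$. We always assume that the set of tuples $(x_1(X),\dots,x_n(X))$ is Borel. The words ``almost every formation'' refer to the Lebesgue measure on $(\R^d)^n$. A \textit{cone} is any set invariant under positive dilations. For $u\neq0$, we write $X_u=\{u,2u,\dots,nu\}$.

\begin{lemma}\label{lma:cones}
A Borel numbering of all formations defines a transitive system if and only if there are cones $C_{ij}$, $i\neq j$, such that
\[
C_{ij}\cap(-C_{ij})=\emptyset,\qquad x_j(X)-x_i(X)\in C_{ij}\quad\mbox{for all }X.
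\]
These cones are unique and Borel, and $C_{ji}=-C_{ij}$. For every $u\neq0$, the relation defined by $i<_uj\iff u\in C_{ij}$ is a total order on the labels.
\end{lemma}
\begin{proof}
As in the proof of \cite[Theorem 1]{nio}, particles $i,j$ collide between $X$ and $Y$ exactly when $x_j(Y)-x_i(Y)$ is a negative multiple of $x_j(X)-x_i(X)$. This gives the equivalence. For each $u\neq0$, the formation $X_u$ places one of $\pm u$ in $C_{ij}$. Hence, $u\in C_{ij}$ if and only if $i$ precedes $j$ in $X_u$, and the other claims follow.
\end{proof}

Thus, a transitive system amounts to a family of cones together with an arbitrary Borel choice of a compatible numbering for each formation. The problem is to find the families for which compatible numberings always exist.

\begin{definition}
A \textit{table} on a finite set $I$ is a family of unit vectors $v_{ij}=-v_{ji}\in\R^d$, $i\neq j\in I$. It is \textit{acyclic} if $0\in\operatorname{conv}\{v_{ij},v_{jk},v_{ki}\}$ for all distinct $i,j,k$. It is \textit{Euclidean} if $v_{ij}=(a_j-a_i)/|a_j-a_i|$ for some distinct points $a_i$, and \textit{planar} if all $v_{ij}$ lie in a two-dimensional subspace.
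\end{definition}

By the separation theorem, a table is acyclic if and only if the relation $v_{ij}\cdot u>0$ is a total order for almost every $u$. In an acyclic table, we have that
\begin{equation}\label{eq:acyc}
v_{ij}\cdot u>0,\quad v_{jk}\cdot u>0\quad\Longrightarrow\quad v_{ik}\cdot u>0.
\end{equation}

\begin{theorem}\label{thm:main}
1. For every transitive system, there are a partition of the labels into blocks $B_1,\dots,B_r$ and an acyclic table $v$ on $\{1,\dots,r\}$ such that, for almost every $X$,
\begin{equation}\label{eq:blocks}
v_{ab}\cdot\big(x_j(X)-x_i(X)\big)>0,\qquad i\in B_a,\ j\in B_b,\ a\neq b.
\end{equation}
If $d=2$, every block has at most two labels. If $d\geq3$, every block has at most five labels or is a \emph{chain}: its labels can be listed as $i_1,\dots,i_m$ so that, for a fixed unit vector $z$ and almost every $X$,
\[
z\cdot\big(x_{i_t}(X)-x_{i_s}(X)\big)>0\quad\mbox{whenever } t\geq s+2.
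\]

2. Conversely, take any partition into blocks, any acyclic table $v$, and for each $a$ any transitive system with label set $B_a$. Then there is a transitive system that satisfies \eqref{eq:blocks} for almost every $X$ and numbers the points of each block by the given system.
\end{theorem}

Next, we describe the acyclic tables. A label $k\notin M$ \textit{distinguishes} a set $M\subset I$ if $v_{ki}$ is not the same for all $i\in M$. If no label does, $M$ is a \textit{module}. The table is then obtained by \textit{substituting} the table on $M$ for one label of a table on $|I|-|M|+1$ labels. Substitution preserves acyclicity. A table is \textit{prime} if it has no module with $1<|M|<|I|$.

\begin{theorem}\label{thm:prime}
A prime acyclic table is Euclidean or planar. Hence, the acyclic tables are exactly those obtained by repeated substitution from Euclidean tables and acyclic planar tables.
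\end{theorem}

The BSP maps correspond to repeated substitution of tables with two labels. The acyclic planar tables are explicit. After choosing coordinates in the plane and renaming the labels, we can write
\begin{equation}\label{eq:slopes}
v_{ij}=\frac{(-s_{ij},1)}{|(-s_{ij},1)|},\qquad i<j.
\end{equation}
Acyclicity then says that $s_{ik}$ lies weakly between $s_{ij}$ and $s_{jk}$ whenever $i<j<k$.

A \textit{$v$-partition} is a family of open convex sets $O_i$, possibly empty, that cover $\R^d$ up to a null set and satisfy
\begin{equation}\label{eq:part}
v_{ij}\cdot(y-x)>0,\qquad x\in O_i,\ y\in O_j,\ i\neq j.
\end{equation}

\begin{theorem}\label{thm:exist}
For a table $v$ on $\{1,\dots,n\}$, the following are equivalent.
\begin{itemize}
\item[(i)] The table is acyclic.
\item[(ii)] For every compactly supported, absolutely continuous probability measure $\mu$, and all $m_i>0$ with $\sum_im_i=1$, there is a $v$-partition with $\mu(O_i)=m_i$.
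\item[(iii)] Every formation has a numbering with $v_{ij}\cdot(x_j-x_i)\geq0$ for all $i\neq j$.
\end{itemize}
\end{theorem}

Part 1 of Theorem \ref{thm:main} and Theorem \ref{thm:prime} are proved in the Appendix, independently of what follows. In the rest of this section, we prove the existence statements.

We begin with two remarks. Suppose that open sets $O_i$, not necessarily convex, cover $\R^d$ up to a null set and satisfy \eqref{eq:part}. Then there are $c_{ij}=-c_{ji}\in[-\infty,\infty]$ such that
\begin{equation}\label{eq:offsets}
O_i\subset P_i=\{x: v_{ij}\cdot x<c_{ij}\mbox{ for all }j\neq i\}.
\end{equation}
The $P_i$ form a $v$-partition, and $P_i\setminus O_i$ is null. If $O_i$ is convex, then $O_i=P_i$.

Furthermore, write $O^m\to O$ if every compact subset of each $O_i$ lies in $O_i^m$ for large $m$. By convexity, it suffices to check this for single points in a dense subset of $O_i$. Since the masses sum to one, $O^m\to O$ implies $\mu(O^m_i)\to\mu(O_i)$ for absolutely continuous $\mu$. If $v^m\to v$, then any sequence of $v^m$-partitions has a subsequence that converges to a $v$-partition. Indeed, we may assume that the offsets in \eqref{eq:offsets} converge. Almost every $x$ lies in a cell of each $O^m$ and on none of the limiting hyperplanes, and so it lies in a limiting cell.

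\begin{lemma}\label{lma:insert}
Let $v$ be an acyclic table \eqref{eq:slopes} on $\{1,\dots,k\}$ in $\R^2$ whose slopes $s_{ij}$ are distinct. Let $O$ be a $v$-partition with labels $1,\dots,k-1$, and let $\tau\in\R$. Then there is a convex piecewise affine function $g$, with $g(0)=\tau$ and slopes among the $s_{ik}$, such that
\[
O_k'=\{(t,y):y>g(t)\},\qquad O'_i=O_i\cap\{(t,y):y<g(t)\},\quad i<k,
\]
is a $v$-partition up to null sets. This partition can be chosen to depend continuously on $(O,\tau)$.
\end{lemma}
\begin{proof}
Put $\sigma_i=s_{ik}$ and $u_i=(1,\sigma_i)$. If $\sigma_i<\sigma<\sigma_j$, then $(1,\sigma)$ has a positive product with $v_{ik}$ and $v_{kj}$, and hence with $v_{ij}$. Since the slopes are distinct, this remains true at the endpoints:
\begin{equation}\label{eq:cross}
\sigma_i<\sigma_j\quad\Longrightarrow\quad v_{ij}\cdot u_i>0,\quad v_{ij}\cdot u_j>0.
\end{equation}
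Call $g:\R\to\R$ a \textit{trajectory} if it is convex and piecewise affine with slopes among the $\sigma_i$, and it has slope $\sigma_i$ near $t$ whenever $(t,g(t))\in O_i$. We claim that exactly one trajectory passes through each point $p$.

Let $I(p)=\{i:p\in\overline{O_i}\}$, and let $j\in I(p)$ have the largest $\sigma_j$. For any other $i\in I(p)$, \eqref{eq:part} gives $\overline{O_i}\subset\{x:v_{ij}\cdot(x-p)\leq0\}$. By \eqref{eq:cross}, neither $p+\varepsilon u_i$ nor $p+\varepsilon u_j$ lies in $\overline{O_i}$ for $\varepsilon>0$. The closed cells cover the plane. Therefore, $p+\varepsilon u_j\in O_j$ for small $\varepsilon>0$, and $j$ is the only label with this property. In the same way, $p-\varepsilon u_i\in O_i$ for small $\varepsilon>0$ if and only if $i$ has the smallest $\sigma_i$ in $I(p)$.

To construct a trajectory, move from $p$ along $u_j$. If we reach a point $p'\in\partial O_j$, then $j\in I(p')$, but the ray does not continue in $O_j$. Hence, the label selected at $p'$ has a larger slope. We continue with it, and so on. We proceed symmetrically to the left of $p$. The result has finitely many pieces with increasing slopes, and it is a trajectory.

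For uniqueness, note that no piece of a trajectory is parallel to a side of a cell. So, immediately to the right of any of its points, a trajectory runs inside some $O_i$ with direction $u_i$, and we have shown that this determines $i$. The same holds to the left. Thus, the set where two trajectories agree is open and closed, which proves the claim.

Let $g$ be the trajectory through $(0,\tau)$. Its graph meets the cell boundaries in finitely many points. For almost all $x\in O'_i$ and $x'\in O'_j$, the segment from $x$ to $x'$ avoids these points and is parallel to no side of a cell or piece of the graph. Whenever it passes from $O'_a$ to $O'_b$, we have $v_{ab}\cdot(x'-x)>0$. For $a,b<k$, this is \eqref{eq:part}. For $b=k$, the segment crosses the graph upward inside $O_a$, where the upward normal is $v_{ak}$. The case $a=k$ is symmetric. By \eqref{eq:acyc}, $v_{ij}\cdot(x'-x)>0$ if $i\neq j$. As the sets are open, this extends to all $x,x'$, and \eqref{eq:offsets} applies.

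Finally, let $O^m\to O$ and $\tau_m\to\tau$. The corresponding trajectories have the form $\max_i(\sigma_it+b_i^m)$ with $b_i^m\in[-\infty,\tau_m]$. Any subsequence has a further one that converges locally uniformly to a function of the same form. Each point of $O_i$ has a neighborhood contained in $O_i^m$ for large $m$, so the limit is a trajectory of $O$. By uniqueness, it is $g$. Hence, each point of $O_i'$ eventually lies in the $i$-th new cell, which is the required continuity.
\end{proof}

\begin{lemma}\label{lma:plane}
For $d=2$, (i) implies (ii) in Theorem \ref{thm:exist}.
\end{lemma}
\begin{proof}
Assume first that the slopes in \eqref{eq:slopes} are distinct. Start from $O_1=\R^2$, and insert the labels $2,\dots,n$ by Lemma \ref{lma:insert} with parameters $\tau=(\tau_2,\dots,\tau_n)$. The final masses $\mu_i(\tau)$ are continuous. The trajectories have a common Lipschitz constant. Hence, for a large $R$, those through $(0,R)$ pass above $\operatorname{supp}\mu$, and those through $(0,-R)$ pass below it. Therefore, $\mu_k=0$ if $\tau_k=R$, and $\mu_1=0$ if $\tau_k=-R$. Consequently,
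\[
F_k(\tau)=\frac{\mu_k(\tau)}{m_k}-\frac{\mu_1(\tau)}{m_1},\qquad 2\leq k\leq n,
\]
is nonpositive on the face $\tau_k=R$ of $[-R,R]^{n-1}$ and nonnegative on the opposite face. By the Poincar\'e--Miranda theorem \cite{kulpa}, continuous functions with these signs have a common zero. There, all ratios $\mu_k/m_k$ coincide, and so they equal $1$.

By compactness, it remains to approximate any acyclic table by acyclic tables with distinct slopes. As $\sigma$ increases, the order induced by $(1,\sigma)$ reverses the pair $i,j$ exactly at $\sigma=s_{ij}$. For each value $s$ of the slopes, choose generic real numbers $\alpha_i$ and $\beta_i$ that increase along the orders just before and just after $s$, respectively. The functions $b\mapsto(1-b)\alpha_i+b\beta_i$ with indices $i,j$ cross in $(0,1)$ exactly when $s_{ij}=s$, and the crossing times $b_{ij}$ are distinct. For small $\varepsilon>0$, the slopes $s_{ij}+\varepsilon b_{ij}$ are distinct and induce a total order in almost every direction.
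\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
We prove (i)$\Rightarrow$(ii) by induction on $n$. Suppose that $M$ is a module with $1<|M|<n$. Replace it by one label of mass $\sum_{i\in M}m_i$, and let $O$ be the cell that this label receives. Partition the normalized measure $\mu|_O$ by the table on $M$, and intersect the cells with $O$. This gives the desired partition.

If $v$ is prime, we use Theorem \ref{thm:prime}. For a planar table, we apply Lemma \ref{lma:plane} to the orthogonal projection of $\mu$ and take preimages. For a Euclidean table, the optimal map from $\mu$ to $\sum_i m_i\delta_{a_i}$ is the gradient of a function $\max_i(a_i\cdot x-h_i)$ \cite{brenier,aha}. The sets where one term is strictly largest form the partition.

Next, assume (ii). We prove a slightly stronger form of (iii): if $v$ has $r$ labels, $n_a\geq1$, and $|X|=N=n_1+\dots+n_r$, then $X$ splits into sets $X_a$ with
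\begin{equation}\label{eq:split}
|X_a|=n_a,\qquad v_{ab}\cdot(y-x)\geq0\quad\mbox{for } x\in X_a,\ y\in X_b,\ a\neq b.
\end{equation}
Let $\mu$ be uniform on the union of disjoint $\varepsilon$-balls around the points of $X$, and let $m_a=n_a/N$. For any set $A$ of labels, the cells $O_a$, $a\in A$, together meet at least $\sum_{a\in A}n_a$ balls. By Hall's marriage theorem, we can distribute the balls so that each $O_a$ receives $n_a$ balls that it meets. This gives \eqref{eq:split} with $-2\varepsilon$ in place of $0$. Some splitting occurs for arbitrarily small $\varepsilon$, and it satisfies \eqref{eq:split}.

Finally, if (i) fails, some $u$ has a positive product with $v_{ij},v_{jk},v_{ki}$. Then (iii) fails for $X_u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 2]
We have to break the ties in \eqref{eq:split} consistently. Let $A_\delta$ be the identity matrix plus $(\delta^{pd+q})_{p,q=1}^d$. For $u,w\neq0$, the polynomial $\delta\mapsto w\cdot A_\delta u$ is nonzero, because the exponents are distinct and positive. Put
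\[
H_{ab}=\{u: v_{ab}\cdot A_\delta u>0\mbox{ for all small }\delta>0\}.
\]
This is a convex Borel cone in $\{v_{ab}\cdot u\geq0\}$ that does not contain $0$. Apply \eqref{eq:split} to $A_\delta X$. Some splitting of $X$ occurs for arbitrarily small $\delta$, and it satisfies $X_b-X_a\subset H_{ab}$. Listing $X$ lexicographically and taking the first splitting with this property gives a Borel choice. We number each $X_a$ by the given system and apply Lemma \ref{lma:cones}.
\end{proof}

\section{Further properties of transitive systems}\label{sec:further}

In \cite[Section 4]{nio}, BSP maps are used to average several shapes. We say that a transitive system has \textit{no-collision barycenters} if the points $\alpha x_i(X)+\beta x_i(Y)+\gamma x_i(Z)$, $1\leq i\leq n$, are distinct for all $X,Y,Z$ and all $\alpha,\beta,\gamma\geq0$ with sum $1$.

\begin{proposition}[Barycenters]\label{prp:bary}
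If a transitive system has no-collision barycenters, there is an acyclic table with $v_{ij}\cdot(x_j(X)-x_i(X))\geq0$ for all $i\neq j$ and all $X$. Every acyclic table arises in this way.
\end{proposition}
\begin{proof}
Let $u,w\in C_{ij}$, so that $u+w\neq0$. If $u+w\notin C_{ij}$, the differences $x_j-x_i$ in $X_u,X_w,X_{-u-w}$ are positive multiples of $u,w,-u-w$, and a barycenter has a collision. Hence, $C_{ij}$ is convex. Since it omits $0$, it lies in a half-space $\{v_{ij}\cdot u\geq0\}$. The table is acyclic by Theorem \ref{thm:exist}. For the converse, use the preceding proof with one-label blocks. The cones $H_{ab}$ are convex and omit $0$.
\end{proof}

The \textit{type} of an acyclic table in $\R^2$ is the cyclic sequence of total orders induced by a direction that turns counterclockwise. We call a table \textit{hierarchical} if it is obtained from Euclidean tables by substitution. This covers BSP maps, linearized optimal transportation, and all their nestings. The next count follows the method of \cite{gp86}.

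\begin{proposition}[Number of types]\label{prp:count}
Acyclic tables on $n$ labels in $\R^2$ have at least $\big(\frac{n-1}{4e}\big)^{n(n-1)/2}$ types. Hierarchical ones have $e^{O(n\log n)}$ types.
\end{proposition}
\begin{proof}
Let $N=n(n-1)/2$. By \cite{stanley}, there are $N!/\prod_{i=1}^{n-1}(2i-1)^{n-i}\geq (N/(2en))^N$ ways to reverse a list of $n$ labels by $N$ exchanges of neighbors. Assigning increasing slopes to the successive exchanges gives acyclic tables of distinct types.

A hierarchical table is given by one of $e^{O(n\log n)}$ rooted trees and at most $2n$ points of $\R^2$. Each $v_{ij}$ is a positive multiple of a difference of two of these points. The type is determined by the signs of the coordinates and pairwise determinants of these differences. These are $O(n^4)$ polynomials of degree at most two in $4n$ variables. Since $m\geq k$ polynomials of bounded degree in $k$ variables have $(O(m/k))^k$ sign patterns \cite{pr}, the bound follows.
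\end{proof}

Every acyclic table also gives maps between the absolutely continuous measures of \cite[Theorem 3]{nio}. For each such measure, choose a $v$-partition into equal masses. Then join corresponding cells by the maps of that theorem, with a fixed sequence of cuts. The resulting maps are transitive almost everywhere, and \eqref{eq:part} excludes collisions between different cells.

\section{Examples}\label{sec:examples}

\begin{example}[A pinwheel]
In $\R^2$, let
\[
v_{12}=v_{32}=v_{34}=e_1,\qquad v_{13}=v_{14}=v_{24}=e_2.
\]
In each triple, one label sees the other two in the same direction, so the table is acyclic. It therefore gives a transitive system with no-collision barycenters. If $a_j-a_i$ is parallel to $v_{ij}$ for all pairs, the first three pairs force equal second coordinates, and the last three force equal first coordinates. So all $a_i$ coincide. Consequently, the table is not hierarchical. It is not a limit of Euclidean tables either, as one sees by normalizing the reference to have $a_1=0$ and diameter one.
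\end{example}

\begin{example}[Chains of any length]
For $d\geq3$ and any $n$, we construct a system in which all labels must belong to one block. Let $H$ be the set of lexicographically positive vectors, and let $\Gamma_t=\{u:(-1)^tu\cdot e_2>|u|/\sqrt2\}$. Put
\[
C_{st}=H\quad(t\geq s+2),\qquad C_{t,t+1}=(H\setminus\Gamma_t)\cup\big(-(H\cap\Gamma_t)\big).
\]
Each of these cones is disjoint from its negative. List a formation lexicographically as $p_1,\dots,p_n$. Let $D=\{t:p_{t+1}-p_t\in\Gamma_t\}$, and give $t\in D$ the weight $|(p_{t+1}-p_t)\cdot e_2|$. Among subsets of $D$ with no two consecutive elements, let $S$ be the first one of maximal total weight. Exchanging $p_t$ and $p_{t+1}$ for all $t\in S$ gives a numbering $x_1,\dots,x_n$.

The only condition of Lemma \ref{lma:cones} that is not immediate is $x_{t+1}-x_t\notin\Gamma_t$ for $t\notin S$. Suppose that it fails, and write
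\[
p_{t+1}-p_t=(p_{t+1}-x_{t+1})+(x_{t+1}-x_t)+(x_t-p_t).
\]
The first term lies in $\Gamma_t$ if $t+1\in S$ and vanishes otherwise. The same holds for the last term and $t-1$. Since $\Gamma_t$ is a convex cone, $t\in D$, and its weight exceeds that of $S\cap\{t-1,t+1\}$. This contradicts the choice of $S$. So we have a transitive system.

The cone $C_{t,t+1}$ agrees almost everywhere with $\{u\cdot e_1>0\}$ near $e_3$ but not in $\Gamma_t$. Hence, it is not a half-space up to a null set. For almost every $u$, all formations near $X_u$ are numbered in the order $<_u$. Therefore, \eqref{eq:blocks} cannot hold with $t$ and $t+1$ in different blocks.
\end{example}

\section*{Appendix}

\subsection*{Proof of Theorem \ref{thm:main}, part 1}

Let $C_{ij}$ and $<_u$ be as in Lemma \ref{lma:cones}. Call a set $J$ of labels \textit{solvable} if every $|J|$-point set can be numbered by $J$ so that $x_j-x_i\in C_{ij}$. The set of all labels is solvable.

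\begin{lemma}\label{lma:peel}
Suppose that $J$ is solvable and that $k$ is the largest element of $J$ under $<_u$ for all $u$ in a set of positive measure. Then $J\setminus\{k\}$ is solvable. The same holds for the smallest element.
\end{lemma}
\begin{proof}
Let $A$ be the cone on which $k$ is largest, and let $|X|=|J|-1$. By the continuity of translations in $L^1_{\rm loc}$, the sets $A+\varepsilon x$, $x\in X$, have a common point for small $\varepsilon>0$. After a dilation, we get $y$ with $y-X\subset A$. A compatible numbering of $X\cup\{y\}$ must give $y$ the label $k$, and so it numbers $X$ by $J\setminus\{k\}$. Finally, $k$ is smallest under $<_u$ exactly when it is largest under $<_{-u}$.
\end{proof}

\begin{lemma}\label{lma:triple}
If $\{i,k,j\}$ is solvable and $i<_wk<_wj$, then $C_{ij}+w\subset C_{ij}$.
\end{lemma}
\begin{proof}
Let $i<_uj$, so that $u+w\neq0$, and suppose that $j<_{u+w}i$. Number the set $\{0,u,u+w\}$. The labels at $u$ and $u+w$ are $(i,k)$, $(k,j)$, or $(i,j)$. The first choice puts $j$ at $0$, contrary to $i<_uj$. The second puts $i$ at $0$, contrary to $j<_{u+w}i$. So $k$ is at $0$, and $k<_ui$.

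Now number $\{0,w,u+w\}$. The labels $(i,k)$ at $0$ and $w$ would give $i<_{u+w}j$, and $(k,j)$ would give $j<_ui$. So they are $(i,j)$, and $j<_uk$. Thus $j<_uk<_ui$, a contradiction.
\end{proof}

From now on, relations involving the sets $C_{ij}$ are understood up to null sets. Let $f_{ij}$ be $1$ on $C_{ij}$ and $-1$ on $C_{ji}$, and put
\[
K_{ij}=\{w: f_{ij}(\cdot+w)\geq f_{ij}\mbox{ a.e.}\},\qquad U_{ij}=\R^d\setminus\big(K_{ij}\cup(-K_{ij})\big).
\]
Then $K_{ij}=-K_{ji}$ is a closed convex cone, and $U_{ij}=U_{ji}$ is open and symmetric.

\begin{lemma}\label{lma:between}
For all distinct $i,k,j$, we have $C_{ik}\cap C_{kj}\subset K_{ij}$. In particular, $i$ and $j$ are neighbors in the order $<_u$ for almost every $u\in U_{ij}$.
\end{lemma}
\begin{proof}
For almost every $w\in C_{ik}\cap C_{kj}$, the order $<_w$ occurs on a set of positive measure. Fix such a $w$. By Lemma \ref{lma:peel}, the interval $J$ from $i$ to $j$ in this order is solvable. While $|J|>3$, remove from $J$ any label other than $i,j$ to which Lemma \ref{lma:peel} applies. If we reach $|J|=3$, Lemma \ref{lma:triple} gives $w\in K_{ij}$.

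Otherwise, $i$ and $j$ are the two extreme elements of $J$ for almost every $u$. Then $C_{ia}=C_{ij}$ for all $a\in J\setminus\{i\}$. By Lemma \ref{lma:peel}, the first three elements $i,a,b$ of $J$ under $<_w$ form a solvable set. For almost every $u\in C_{ij}$, we have $i<_ua<_ub$ or $i<_ub<_ua$. By Lemma \ref{lma:triple}, $u$ lies in $K_{ib}$ or $K_{ia}$, and both equal $K_{ij}$. In this case, $C_{ij}\subset K_{ij}$, which implies the claim.
\end{proof}

Call a pair $ij$ \textit{flat} if $f_{ij}(u)=\sgn(v_{ij}\cdot u)$ for a unit vector $v_{ij}$, and \textit{curved} otherwise. A third label $k$ \textit{separates} $ij$ if it lies between $i$ and $j$ on a set of positive measure, that is, if $f_{ik}\neq f_{jk}$.

\begin{lemma}\label{lma:normal}
Suppose that $f_{ik}=f_{jk}$ on a nonempty, open, connected, symmetric set $U$. Then $C_{ik}\cap C_{jk}\subset\{z\cdot u>0\}$ for some unit vector $z$. In particular, if $k$ does not separate $ij$, then $ik$ and $jk$ are flat and $v_{ik}=v_{jk}$.
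\end{lemma}
\begin{proof}
The function $f_{ik}$ is odd, so it is not constant on $U$. Hence, there is $0\leq\varphi\in C_c^\infty(U)$ with
\[
z=-\int f_{ik}\nabla\varphi=-\int f_{jk}\nabla\varphi\neq0.
\]
We have $z\cdot w\geq0$ for $w\in K_{ik}\cup K_{jk}$. This union contains $C_{ik}\cap C_{jk}$ by Lemma \ref{lma:between}. It remains to normalize $z$. For the last statement, take $U=\R^d$.
\end{proof}

\begin{lemma}\label{lma:codim}
Suppose that $ij$ is curved and has a separator. Then the subspace $L=K_{ij}\cap(-K_{ij})$ has codimension at least $3$. Moreover, $U_{ij}$ is connected and meets every hyperplane through $0$.
\end{lemma}
\begin{proof}
By Lemma \ref{lma:between}, $K=K_{ij}$ has positive measure. The function $f_{ij}$ descends to an odd, $0$-homogeneous function on $\R^d/L$. So $L\neq\R^d$, and there is $w\in K\setminus L$. If the quotient is a line, $ij$ is flat. If it is a plane, take coordinates $(t,y)$ with $w=(0,1)$. For $t>0$, $f_{ij}$ is a nondecreasing function of $y/t$ with values $\pm1$. By oddness, $ij$ is again flat. This proves the first claim.

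Choose a linear function $h$ that vanishes on $L$ and is positive on $K\setminus L$. If $x\in U_{ij}$ and $h(x)>0$, the points $x-tw$, $0\leq t\leq h(x)/h(w)$, avoid $K$, since otherwise $x\in K$. They also avoid $-K$, since $(-K)\cap\{h\geq0\}=L$. The case $h(x)<0$ is symmetric. So every point of $U_{ij}$ is joined inside $U_{ij}$ to $\{h=0\}\setminus L$, which is connected.

Finally, suppose that a hyperplane is covered by $K$ and $-K$. Then the closed convex cone $K$ contains a closed half of it. The boundary of this half lies in $L$ and has codimension $2$, which is impossible.
\end{proof}

\begin{lemma}\label{lma:path}
Suppose that $ij$ is curved and $k$ separates it. Then exactly one of $ik$, $jk$ is flat. If $ik$ is flat, then
\begin{equation}\label{eq:trace}
U_{ij}\cap v_{ik}^\perp=U_{jk}\cap v_{ik}^\perp
\end{equation}
and
\begin{equation}\label{eq:side}
K_{ij}\subset\{u: v_{ik}\cdot u\geq0\}.
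\end{equation}
\end{lemma}
\begin{proof}
Let $z$ be given by Lemma \ref{lma:normal} with $U=U_{ij}$. The set $W=C_{ik}\cap C_{kj}\subset K_{ij}$ has positive measure, and $f_{ik}=f_{jk}=\sgn(z\cdot u)$ outside $W\cup(-W)$. With $W^\pm=W\cap\{\pm z\cdot u>0\}$, this yields
\begin{equation}\label{eq:W}
W^-=C_{ik}\cap\{z\cdot u<0\},\qquad W^+=C_{kj}\cap\{z\cdot u>0\}.
\end{equation}
Suppose that $W^-$ is not null, and let $e\in K_{ik}\cap z^\perp$. By \eqref{eq:W}, for almost every $w\in W^-$ and all positive integers $m$, we have $w+me\in K_{ij}$. Dividing by $m$ gives $e\in K_{ij}$. The same argument applies to $W^+$. Thus,
\begin{equation}\label{eq:incl}
|W^-|>0\ \Rightarrow\ K_{ik}\cap z^\perp\subset K_{ij},\qquad |W^+|>0\ \Rightarrow\ K_{kj}\cap z^\perp\subset K_{ij}.
\end{equation}
By Lemma \ref{lma:between}, the closed cones $\pm K_{ij},\pm K_{ik},\pm K_{kj}$ cover $\R^d$. If neither of $W^\pm$ were null, $U_{ij}$ would miss $z^\perp$, contrary to Lemma \ref{lma:codim}. So one of them is null, and one of $ik,jk$ is flat by \eqref{eq:W}.

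The set $U_{ij}$ contains a ball centered on $z^\perp$, in which $f_{ik}=f_{jk}=\sgn(z\cdot u)$. Hence, whichever of $ik,jk$ is flat has normal $z$. Since $f_{ik}\neq f_{jk}$, only one is flat.

Let it be $ik$. Then $v_{ik}=z$ and $W=W^+$, so $K_{kj}\cap z^\perp\subset K_{ij}$ by \eqref{eq:incl}. The label $i$ separates the curved pair $kj$, because $ik$ is flat and $ij$ is not. Exchanging $i$ and $k$, we get $K_{ij}\cap z^\perp\subset K_{kj}$, and \eqref{eq:trace} follows. Finally, $U_{jk}$ contains a ball centered on $z^\perp$, in which $f_{ij}=f_{ik}=\sgn(z\cdot u)$. This gives \eqref{eq:side}.
\end{proof}

Let $G$ be the graph of curved pairs, and take its components as blocks. By Lemmas \ref{lma:normal} and \ref{lma:path}, $G$ has no triangles, and a label $k$ separates an edge $ij$ exactly when it is joined to $i$ or $j$. Thus, \eqref{eq:trace} and \eqref{eq:side} hold for every path $i,j,k$ in $G$, and
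\begin{equation}\label{eq:far}
v_{ik}=v_{jk}\quad\mbox{if $ij$ is an edge and $k$ is joined to neither $i$ nor $j$.}
\end{equation}
So the normal between labels in different blocks depends only on the blocks. The resulting table induces total orders almost everywhere, and hence it is acyclic. In almost every formation, no difference of two points lies in any of the exceptional null sets. This proves \eqref{eq:blocks}.

Consider a block with at least three labels. All its edges have separators, so $d\geq3$ by Lemma \ref{lma:codim}. There are two cases.

\medskip
\noindent a) \textit{The block has no induced path on four vertices.} Being connected and triangle-free, it is then complete bipartite. Let its sides $A,B$ have sizes $p\leq q$, and fix $u$ outside the exceptional null sets. Suppose that $a\in A$ and $b\in B$ are not neighbors in $<_u$, and that $a<_ub$. Then $u\in K_{ab}$ and $-u\in K_{ba}$. Applying \eqref{eq:side} to the paths $a,b,a'$ and $b,a,b'$, we see that $a$ is the smallest element of $A$ and $b$ is the largest element of $B$. The case $b<_ua$ is symmetric.

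Hence, at least $pq-2$ of the pairs $a,b$ are neighbors. If $p=1$, at most two can be, so $q\leq4$. In general, at most $p+q-1$ can be, so $(p-1)(q-1)\leq2$. In both cases, $p+q\leq5$.

\medskip
\noindent b) \textit{The block has an induced path on four vertices.} Let $1,2,\dots,m$ be a longest induced path, so $m\geq4$. By \eqref{eq:far}, all $v_{st}$ with $t\geq s+2$ equal one vector $z$. It remains to show that the path is the whole block.

By \eqref{eq:trace} and Lemma \ref{lma:codim}, there is $e\in z^\perp$ that belongs to all $U_{t,t+1}$. For almost every $u$ near $e$, the labels $1,\dots,m$ are therefore consecutive in $<_u$, in this or the reverse order. Suppose that a label $k$ off the path is joined to $t$, where $t\leq m-2$. If $k$ is not joined to $t+2$, then $k,t,t+1,t+2$ is an induced path. So $v_{k,t+1}=v_{t,t+2}=z$, and \eqref{eq:trace} gives $e\in U_{kt}$. We conclude that
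\begin{equation}\label{eq:alt}
\mbox{$k$ is joined to $t+2$, or $k,t$ are neighbors for a.e.\ $u$ near $e$.}
\end{equation}
The same holds with the path reversed.

Suppose first that $k$ is joined to an inner vertex $t$. Reversing the path if necessary, we have $2\leq t\leq m-2$. Near $e$, the neighbors of $t$ are $t\pm1$. Hence, $k$ is joined to $t+2$ by \eqref{eq:alt}, and a ball around $e$ lies in $K_{tk}\cup(-K_{tk})$ by Lemma \ref{lma:between}. By \eqref{eq:side} for the path $t,k,t+2$, we have $K_{tk}\subset\{z\cdot u\geq0\}$. So one closed half of the ball lies in $K_{tk}$ and the other in $-K_{tk}$. Then $K_{tk}\cap(-K_{tk})$ contains an open piece of $z^\perp$, contrary to Lemma \ref{lma:codim}.

Thus, $k$ can be joined only to the ends. If it is joined to one end, it is joined to both, since the path is longest. By \eqref{eq:alt}, it is then a neighbor of both $1$ and $m$ near $e$, which is impossible in a total order. So the block is a chain. \qed

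\subsection*{Proof of Theorem \ref{thm:prime}}

In an acyclic table, every triple $i,j,k$ is of one of three kinds:
\begin{itemize}
\item \textit{proper}: $v_{ij},v_{jk},v_{ki}$ are pairwise nonparallel and satisfy a linear relation with positive coefficients, unique up to a factor;
\item \textit{collinear}: all three vectors are parallel;
\item \textit{thin}: for one of the labels, say $k$, called the apex, $v_{ki}=v_{kj}$, and $v_{ij}$ is not parallel to this vector.
\end{itemize}
In particular, $v_{ij}=v_{jk}=w$ implies $v_{ik}=w$.

A \textit{drawing} of $J\subset I$ is a map $a:J\to\R^d$ such that each $a_j-a_i$ is a nonnegative multiple of $v_{ij}$. Call $J$ \textit{collapsed} if all its drawings are constant. In a drawing, a thin triple with apex $k$ has $a_i=a_j$. Furthermore, $a_i=a_j$ and $v_{li}\neq v_{lj}$ imply $a_l=a_i$.

Let $v$ be prime. In Steps 1 and 2, we assume that there is a thin triple and show that $v$ is planar.

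\medskip
\noindent 1. \textit{There is a collapsed planar set of four labels.} Take a thin triple with apex $k$ and $v_{ki}=v_{kj}=w$. On $N=\{m:v_{km}=w\}$, join two labels if their vector is not parallel to $w$. Let $M$ be the component of $i$ and $j$. Since $v$ is prime, some $l\notin M$ distinguishes $M$. Then $l\neq k$, and $v_{lm}\neq v_{lm'}$ for some joined $m,m'\in M$.

If $v_{kl}=-w$, then $v_{lm}=v_{lm'}=w$. If $v_{kl}=w$, then $l\in N\setminus M$, and so $l,m,m'$ is thin with apex $l$. Both are impossible. Hence, $\Pi=\operatorname{span}(w,v_{kl})$ is a plane, and it contains $v_{lm}$ and $v_{lm'}$. These two vectors are independent or opposite, and in either case $v_{mm'}\in\Pi$. So all vectors of $Q=\{k,l,m,m'\}$ lie in $\Pi$. In a drawing of $Q$, we get successively $a_m=a_{m'}$, $a_l=a_m$, and $a_k=a_m$. Thus, $Q$ is collapsed.

\medskip
\noindent 2. \textit{All vectors lie in $\Pi$.} Call a pair \textit{steep} if its vector is not in $\Pi$. Note that
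\begin{equation}\label{eq:steep}
v_{ki}=v_{kj}\quad\mbox{if $ij$ is steep and $ki$, $kj$ are not.}
\end{equation}
Let $J\supset Q$ be maximal among the collapsed sets whose graph of steep pairs is disconnected. Let $J_1,\dots,J_r$, $r\geq2$, be the components. By \eqref{eq:steep}, the vector between labels in different components depends only on the components. Therefore, a drawing of a \textit{transversal}, that is, of a set with one label from each component, extends to $J$. So every transversal is collapsed.

We claim that $J$ is a module. Suppose that $h\notin J$ distinguishes $J$. Then $J\cup\{h\}$ is collapsed. By maximality, each $J_t$ contains a label $y_t$ with $hy_t$ steep.

Suppose that $hx$ is not steep for some $x\in J$, say $x\in J_1$. By \eqref{eq:steep}, $v_{xy_t}=v_{xh}$ for all $t\neq1$. Then $a=0$ on $J_1$ and $a=v_{xh}$ on $J\setminus J_1$ is a nonconstant drawing of $J$, which is impossible. So all pairs $hx$, $x\in J$, are steep.

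Let $Y$ be any transversal. For distinct $y,y'\in Y$, acyclicity gives
\[
\alpha v_{hy}+\beta v_{yy'}=\gamma v_{hy'}
\]
with nonnegative coefficients, not all zero. Reducing modulo $\Pi$, we find that $\alpha,\gamma>0$ and $\alpha v_{hy}\equiv\gamma v_{hy'}$. Hence, we can choose $\lambda_y>0$ so that the points $a_y=\lambda_yv_{hy}$ are all congruent modulo $\Pi$. Then $\alpha/\lambda_y=\gamma/\lambda_{y'}$, and the relation shows that $a$ is a drawing of $Y$. It is constant, so $v_{hy}$ is constant on $Y$. As $Y$ is arbitrary and $r\geq2$, the label $h$ does not distinguish $J$. This contradiction proves the claim.

Since $v$ is prime, $J=I$. The $J_t$ are then proper modules, hence singletons. So there are no steep pairs.

\medskip
\noindent 3. \textit{A nonplanar table without thin triples is Euclidean.} We use the classical incidence argument behind Desargues' theorem. Without thin triples, $v_{jk}\in\operatorname{span}(v_{1j},v_{1k})$ for all $j,k$. So we may assume that $v_{12},v_{13},v_{14}$ are independent. The triple $1,2,3$ is proper and has a drawing by noncollinear points $a_1,a_2,a_3$. We extend it to an injective drawing one label at a time, starting with $4$.

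For a new label $h$, consider the lines $\ell_i=a_i+\R v_{ih}$ through the points already drawn. Two of them coincide if $i,j,h$ is collinear and meet if it is proper. They do not all lie in one plane. Indeed, for $h=4$, the line $\ell_1$ leaves the plane of $a_1,a_2,a_3$; afterwards, $a_1,\dots,a_4$ are affinely independent. Pairwise intersecting lines that are not coplanar have a common point, which we call $a_h$.

Fix a drawn label $i$, and choose a drawn label $j$ with $a_j\notin\ell_i$. The triple $i,j,h$ is not collinear, so it is proper. Hence, $a_i\notin\ell_j$, and $a_h\neq a_i$. The identity
\[
(a_j-a_i)+(a_h-a_j)+(a_i-a_h)=0
\]
is a linear relation among $v_{ij},v_{jh},v_{hi}$ whose first coefficient is positive. So all its coefficients are positive, and $a_h-a_i$ is a positive multiple of $v_{ih}$. This completes the extension.

The second statement of the theorem follows by induction on the number of labels. \qed

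\end{document}
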